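# Variational convergence of concave games: stability of an equilibrium component is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no algorithm decides whether a given component of Nash equilibria of a two-player concave game is approached by exact equilibria of every sequence of concave games converging to it. The approximating games are required to keep each player's number of variables. The result holds for games on $[-1,1]^2\times[-1,1]^4$ with rational polynomial payoffs and one fixed equilibrium set. It covers every notion of convergence between uniform convergence of the payoffs and lopsided convergence of the Nikaido-Isoda bifunctions. The proof rests on an exact criterion for a class of games in which the fixed point index must be replaced by an element of a knot group.

**Keywords:** lopsided convergence, Nash equilibrium, essential component, fixed point index, knot group, word problem.

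**AMS Classification:** 49J53, 91A10, 90C31, 03D35

## 1 Exact equilibria of approximating games

A game is seldom solved as it is given: its payoffs are sampled or smoothed, and its strategy sets are approximated. Jofré and Wets [10] study this process by identifying Nash equilibria with the maxinf-points of a bifunction. When the bifunctions converge lopsided, cluster points of equilibria are equilibria of the limit game [10, Theorem 7.4]. In the other direction, the theory supplies only *approximate* maxinf-points [10, Corollary 3.4].

This leaves open which solutions of the limit problem are approached by *exact* solutions. A version of that question, attributed to Pang, motivates [10, Example 10.2], and [10, Remark 3.8] warns that one should mostly expect sufficient conditions. We show that for games the difficulty is intrinsic.

More precisely, let $E(\mathcal G)$ denote the set of Nash equilibria of a game $\mathcal G$. A component $K$ of $E(\mathcal G)$ is *stable* if, whenever concave games $\mathcal G^\nu$ converge to $\mathcal G$, there are

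$$z^\nu\in E(\mathcal G^\nu)\quad\text{with}\quad \operatorname{dist}(z^\nu,K)\to0 .$$

Earlier work suggests that an integer should settle the matter.

- An isolated component of fixed points of a continuous map is stable exactly when its index is nonzero (O'Neill [13]).
- For finite games with perturbed payoff matrices, stable components of index zero exist (Hauk and Hurkens [8]), but stability is a first-order statement over the reals and hence decidable. The index criterion returns when duplicate strategies may be added (Govindan and Wilson [6]; see also [14]). In that setting the index is the only constraint on the equilibria near a component (Govindan, Laraki and Pahl [5]).
- For games with infinite strategy sets, generic stability is known [1, 19].
- Franek and Krčál [2] prove that robust solvability is undecidable for *underdetermined* systems of equations. For square systems the degree is a complete test [3].

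The equilibrium conditions of a game form a square system, and yet the index is not enough. We exhibit two-player concave games with rational polynomial payoffs on $[-1,1]^2\times[-1,1]^4$, one for each Turing machine. They all have the same equilibrium set, consisting of a point and a surface $K$ of index zero. The surface is stable if and only if the machine does not halt (Theorem 6.1). Throughout, the approximating games keep each player's number of variables.

The reason is that a player's best reply depends only on the opponent's strategy. If that strategy ranges over a disc, the best replies form a disc spanning a prescribed loop. Avoiding equilibria then amounts to contracting the loop in the complement of a knot. Noncommutative obstructions to removing fixed points go back to Jiang's work on surfaces [9]. The group theory we need is taken from González-Acuña, Gordon and Simon [4].

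In §2 we introduce the games, and in §3 we extract from lopsided convergence an estimate for a single player. In §4 we characterize stability for these games and determine the least number of equilibria near $K$ in strictly concave approximations. Polynomial games are constructed in §5, and undecidability is proved in §6.

## 2 Examples

A *concave game* $\mathcal G=(X,Y,r,s)$ consists of nonempty compact convex sets $X\subset\mathbb R^n$, $Y\subset\mathbb R^m$ and continuous payoffs $r,s$ on $C=X\times Y$, with $r(\cdot,y)$ and $s(x,\cdot)$ concave. For $z=(x,y)$ and $w=(u,v)$ in $C$, put

$$R(z,u)=r(x,y)-r(u,y),\qquad S(z,v)=s(x,y)-s(x,v).$$

The *Nikaido-Isoda bifunction* is $N(z,w)=R(z,u)+S(z,v)$. A point $z$ belongs to $E(\mathcal G)$ if and only if $N(z,\cdot)\ge0$. We write $B(x)=\operatorname{argmax}_Y s(x,\cdot)$ for the best replies of the second player.

### 2.1 Games with one point of indifference

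Let $X=[-1,1]^2$ and $Y=[-1,1]^m$ with $m\ge3$, and identify $\mathbb R^2$ with $\mathbb C$. Consider two maps with the following properties.

**(H)** The map $h:Y\to\mathbb R^2$ is smooth, $|h|<1$, and $0$ is a regular value. The set $\Sigma=h^{-1}(0)$ is nonempty, connected and contained in $\operatorname{int}Y$.

**(P)** The map $P:\mathbb R^2\to\mathbb R^m$ is a homogeneous polynomial of degree $2d\ge2$. Its restriction $\omega$ to the unit circle is a loop in $(\operatorname{int}Y)\setminus\Sigma$.

The game $\mathcal G(h,P)$ has the payoffs

$$r(x,y)=2\langle h(y),x\rangle-|x|^2,\qquad s(x,y)=2\langle P(x),y\rangle-|x|^{2d}|y|^2 .$$

The best reply of the first player is $h(y)$. For the second player,

$$B(x)=\{\omega(x/|x|)\}\quad\text{if }x\ne0,\qquad B(0)=Y .$$

One may read $x=0$ as staying out of a market. The second player is then indifferent, and $\Sigma$ is the set of her strategies that deter entry. Put

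$$K=\{0\}\times\Sigma,\qquad \mu=\min|h\circ\omega|>0 .$$

By the *index* of a component we mean its fixed point index for the best-reply mapping, cf. [11].

**2.1 Proposition** (equilibria and index). *The equilibria of $\mathcal G(h,P)$ with $|x|<\mu$ are exactly the points of $K$. The index of the component $K$ is the winding number of $h\circ\omega$.*

**Proof.** The equilibria with $x=0$ form $K$. Every other equilibrium satisfies $x=h(\omega(x/|x|))$, and so $|x|\ge\mu$.

Fix $\rho\in(0,\mu)$. For small $\varepsilon$, let $g:\mathbb R^2\to\operatorname{int}Y$ be continuous and equal to $\omega(x/|x|)$ when $|x|\ge\varepsilon$. Its graph over $X$ lies within $\varepsilon$ of the graph of $B$. Hence the index is the degree of $(x-h(y),\,y-g(x))$ on $\{|x|<\rho\}\times\operatorname{int}Y$.

For $\lambda\in[0,1]$, neither of the homotopies

$$\big(x-h((1-\lambda)y+\lambda g(x)),\ y-g(x)\big),\qquad \big(x-h(g(x)),\ y-\lambda g(x)\big)$$

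vanishes on the boundary. So the index is the winding number of $x-h(\omega(x/\rho))$ along $|x|=\rho$. Since $\rho<\mu$, this equals the winding number of $h\circ\omega$. $\square$

### 2.2 The length of the loop

Choose $\tau\in(0,\mu)$ so small that $T=\{y\in Y:|h(y)|\le\tau\}$ lies in $\operatorname{int}Y$ and $h$ is a submersion there. By Ehresmann's theorem there is a diffeomorphism

$$\Psi:\Sigma\times\{|\xi|\le\tau\}\to T,\qquad h(\Psi(\sigma,\xi))=\xi .$$

The loops $\theta\mapsto\Psi(\sigma,\tau e^{i\theta})$ are the *meridians*. Since $\Sigma$ is connected, they determine one conjugacy class in $\pi_1(Y\setminus\Sigma)$. This class generates the group, because $Y$ is simply connected. Replacing $Y$ by $\operatorname{int}Y$ or by $\mathbb R^m$ does not change the group.

**2.2 Definition** (length). *The length $\ell(\omega)$ is the least $k\ge0$ such that the class of $\omega$ is a product of $k$ conjugates of powers of a meridian.*

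The length does not depend on base points, and $\ell(\omega)=0$ exactly when $\omega$ is contractible in $Y\setminus\Sigma$. In contrast, the index records only the image of $\omega$ in the abelianized group.

## 3 Lopsided convergence

Let $\mathcal G^\nu=(X^\nu,Y^\nu,r^\nu,s^\nu)$ be concave games, with $X^\nu$ and $Y^\nu$ in the same spaces $\mathbb R^n$ and $\mathbb R^m$ as $X$ and $Y$. The notation $C^\nu,R^\nu,S^\nu,N^\nu,B^\nu$ refers to these games.

**3.1 Definition** (convergence of games). *The games $\mathcal G^\nu$ converge* uniformly *to $\mathcal G$ if they have the strategy sets of $\mathcal G$ and their payoffs converge uniformly. They converge* weakly *if $X^\nu\to X$, $Y^\nu\to Y$ and, for all $w\in C$ and all $(z^\nu\in C^\nu)\to z$, there exist $(w^\nu\in C^\nu)\to w$ with*

$$\limsup_\nu N^\nu(z^\nu,w^\nu)\le N(z,w). \tag{1}$$

Condition (1) is the first of the two conditions defining lop-convergence [10, Definition 3.1]. Thus convergence of games in the sense of [10, Definition 7.3] implies weak convergence.

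The same is true of multi-hypo convergence [7], [10, Definition 7.6], and in particular of continuous convergence of the payoffs. Indeed, these give $\limsup_\nu r^\nu(z^\nu)\le r(z)$, together with points $u^\nu\to u$ such that $\liminf_\nu r^\nu(u^\nu,y^\nu)\ge r(u,y)$, and likewise for $s$. Each of these notions is in turn implied by uniform convergence.

We use four facts about weakly convergent sequences.

- The sets $C^\nu$ are uniformly bounded [15, Corollary 4.12].
- Every compact subset of $\operatorname{int}X$ eventually lies in $X^\nu$ [15, Proposition 4.15].
- Subsequences converge weakly. This is because $C^\nu\to C$ allows a convergent subsequence of points to be completed to a full sequence.
- Cluster points of equilibria are equilibria, by (1).

Condition (1) concerns only the sum $R^\nu+S^\nu$, and it gives no control over the choice of $w^\nu$. Convexity overcomes both difficulties along the best replies of one player.

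**3.2 Lemma** (separating the players). *Suppose $\mathcal G^\nu\to\mathcal G$ weakly and $z^\nu=(x^\nu,y^\nu)\to z=(x,y)$, with $x^\nu\in X^\nu$ and $y^\nu\in B^\nu(x^\nu)$. If $(u^\nu\in X^\nu)\to u\in\operatorname{int}X$, then*

$$\limsup_\nu R^\nu(z^\nu,u^\nu)\le R(z,u)+S(z,v)\qquad\text{for all }v\in Y .$$

**Proof.** Let $u_0,\dots,u_n\in X$ be the vertices of a simplex with $u$ in its interior. For each $i$, condition (1) provides $w_i^\nu=(u_i^\nu,v_i^\nu)\to(u_i,v)$. For large $\nu$, the point $u^\nu$ lies in the convex hull of the $u_i^\nu$.

The function $R^\nu(z^\nu,\cdot)$ is convex, and $S^\nu(z^\nu,\cdot)\ge0$ because $y^\nu$ is a best reply. Therefore

$$R^\nu(z^\nu,u^\nu)\le\max_i R^\nu(z^\nu,u_i^\nu)\le\max_i N^\nu(z^\nu,w_i^\nu).$$

The upper limit is thus at most $\max_iN(z,(u_i,v))$. Now shrink the simplex to $u$ and use the continuity of $N$. $\square$

**3.3 Corollary** (limits of best replies). *For $z^\nu\to z$ as in Lemma 3.2:*

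*(a) if $x\in\operatorname{int}X$, then $y\in B(x)$;*

*(b) if $(u^\nu\in X^\nu)\to u\in\operatorname{int}X$, then $\limsup_\nu R^\nu(z^\nu,u^\nu)\le R(z,u)$.*

**Proof.** For (a) take $u^\nu=x^\nu$, which gives $S(z,\cdot)\ge0$. For (b) take $v=y$. $\square$

## 4 Convergence of Nash equilibrium points

In this section $\mathcal G=\mathcal G(h,P)$ and $\ell=\ell(\omega)$.

**4.1 Theorem** (equilibria that cannot be removed). *Let $\mathcal G^\nu\to\mathcal G$ weakly, and let $\mathcal U$ be a neighborhood of $K$. The following hold for all large $\nu$.*

*(a) If $\ell\ge1$, then $\mathcal G^\nu$ has an equilibrium in $\mathcal U$.*

*(b) If the functions $s^\nu(x,\cdot)$ are strictly concave, then $\mathcal G^\nu$ has at least $\ell$ equilibria in $\mathcal U$.*

**Proof.** Put $\rho=\tau/4$ and $D=\{x:|x|\le\rho\}$. Equilibria of $\mathcal G^\nu$ with $x\in D$ can cluster only in $K$, by Proposition 2.1. So they all lie in $\mathcal U$ for large $\nu$, and it suffices to count them.

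Extend $h$ to $\mathbb R^m$ by composing it with the projection onto $Y$. This changes neither its zero set nor the set $T$ where $|h|\le\tau$. For large $\nu$, the set $X^\nu$ contains the disc of radius $3/4$. In particular it contains $x+\frac12h(y)$ for all $x\in D$ and all $y$. Let $\eta>0$ be the distance from the image of $\omega$ to $T$.

*Step 1: two uniform estimates.* For large $\nu$, every pair $z=(x,y)$ with $x\in D$ and $y\in B^\nu(x)$ satisfies

$$|x|=\rho\ \Longrightarrow\ |y-\omega(x/\rho)|<\eta, \tag{2}$$

$$|h(y)|\ge\tau/2\ \Longrightarrow\ R^\nu\big(z,\,x+\tfrac12h(y)\big)<0. \tag{3}$$

Otherwise, a subsequence of pairs violating one of these implications converges to some $z=(x,y)\in D\times Y$. For (2), this contradicts Corollary 3.3(a). For (3), we have $|x|\le\frac12|h(y)|$ and $h(y)\neq0$, so Corollary 3.3(b) gives the contradiction

$$0\le R\big(z,\,x+\tfrac12h(y)\big)=\langle x,h(y)\rangle-\tfrac34|h(y)|^2<0 .$$

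Fix such a $\nu$ for the rest of the proof.

*Step 2: a direction of improvement.* For $z=(x,y)\in D\times Y^\nu$, put

$$p(z)=\operatorname*{argmin}_{u\in X^\nu}\big\{R^\nu(z,u)+|u-x|^2\big\}-x .$$

The minimizer is unique, so $p$ is continuous. The function $R^\nu(z,\cdot)$ is convex and vanishes at $x$. Hence $p(z)=0$ if and only if $x$ is a best reply to $y$, and otherwise $R^\nu(z,x+p(z))<0$.

The set $\{u:R^\nu(z,u)<0\}$ is convex and does not contain $x$. Consequently, whenever the conclusion of (3) holds at $z$,

$$\alpha\, p(z)+\beta\, h(y)\ne0\qquad\text{for all }\alpha,\beta\ge0\text{ with }\alpha+\beta>0. \tag{4}$$

*Step 3: a disc of replies.* We choose a continuous map $g:D\to Y^\nu$ such that (2) and (3) hold for $y=g(x)$, and we put

$$Z=\{x\in D: p(x,g(x))=0\}.$$

In case (b), let $g$ be the single-valued mapping $B^\nu$. Then $Z$ corresponds bijectively to the equilibria with $x\in D$. We may assume that $Z$ is finite, since otherwise there is nothing to prove.

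In case (a), suppose that there is no equilibrium with $x\in D$. Let $O$ be the set of pairs $z\in D\times Y^\nu$ that satisfy $p(z)\ne0$, (2) and (3). Both implications have a closed hypothesis and an open conclusion, so $O$ is relatively open. It contains the graph of $B^\nu$ over $D$.

For $\delta>0$, the maximizer $g_\delta(x)$ of $s^\nu(x,\cdot)-\delta|\cdot|^2$ on $Y^\nu$ is continuous in $x$. As $\delta\searrow0$, points of the graphs of the $g_\delta$ can cluster only in the graph of $B^\nu$. By compactness, the graph of $g=g_\delta$ lies in $O$ for small $\delta$. Thus $Z=\emptyset$ in this case.

Both assertions will follow once we prove that $|Z|\ge\ell$.

*Step 4: pushing the disc off $\Sigma$.* By (2), $g(\partial D)$ misses $T$. By (3) and (4), $|h\circ g|<\tau/2$ on $Z$. In particular $Z\subset\operatorname{int}D$.

Define $\tilde g$ on $D\setminus Z$ as follows. If $g(x)\notin T$, put $\tilde g(x)=g(x)$. If $g(x)=\Psi(\sigma,\xi)\in T$, put

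$$\tilde g(x)=\Psi\Big(\sigma,\ \lambda\xi+(1-\lambda)\,\tau\frac{p}{|p|}\Big),\qquad p=p(x,g(x)),\quad \lambda=\max\Big\{0,\frac{2|\xi|}{\tau}-1\Big\}.$$

The map $\tilde g$ is continuous, because $\lambda=1$ when $|\xi|=\tau$. The second argument of $\Psi$ never vanishes. This is clear when $\lambda=0$, and when $\lambda>0$ it follows from (3) and (4), since $\xi=h(g(x))$. So $\tilde g$ maps $D\setminus Z$ into $\mathbb R^m\setminus\Sigma$.

On $\partial D$ we have $\tilde g=g$. By (2), this loop is homotopic to $\omega$ along segments that miss $T$.

Near a point of $Z$ we have $\tilde g=\Psi(\sigma(x),\tau p/|p|)$, where $\sigma(x)$ extends continuously to that point. A small circle around the point is therefore mapped to a loop homotopic to a power of a meridian.

It follows that the class of $\omega$ is a product of $|Z|$ conjugates of powers of a meridian. Hence $|Z|\ge\ell$. $\square$

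The bound is attained by perturbations of a very restricted kind.

**4.2 Theorem** (attainment of the bound). *There are concave games $\mathcal G^\nu=(X,Y,r,s^\nu)$ with the following properties.*

*(a) The payoff $s^\nu$ is smooth and strongly concave in $y$, and $s^\nu\to s$ in $C^{2d-1}(X\times Y)$.*

*(b) The set $E(\mathcal G^\nu)$ consists of $E(\mathcal G)\setminus K$ and exactly $\ell$ further points, which approach $K$.*

**Proof.** Write the class of $\omega$ as a product of conjugates of $t^{j_1},\dots,t^{j_\ell}$, where $t$ is a meridian. By minimality, every $j_i$ is nonzero.

Choose $\sigma\in\Sigma$ and disjoint closed discs $D_1,\dots,D_\ell$ in the open unit disc, with centers $\xi_i$. Put

$$q_i(\xi)=\tfrac\tau2(\xi-\xi_i)^{j_i}\quad\text{if }j_i>0,\qquad q_i(\xi)=\tfrac\tau2\big(\overline{\xi-\xi_i}\big)^{|j_i|}\quad\text{if }j_i<0 .$$

The factorization says that the maps $\Psi(\sigma,q_i(\xi))$ on $D_i$ and $\omega(\xi/|\xi|)$ on $\{|\xi|\ge1\}$ extend over the remaining disc with holes, with values in $(\operatorname{int}Y)\setminus\Sigma$. After smoothing the extension, we obtain a smooth map $g:\mathbb R^2\to\operatorname{int}Y$ that takes these prescribed values and satisfies $g^{-1}(\Sigma)=\{\xi_1,\dots,\xi_\ell\}$.

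Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ near the $\xi_i$, and supported in the interiors of the $D_i$. If $\ell=0$, take $\chi=0$. For small $\varepsilon>0$, put

$$g_\varepsilon(\xi)=\Psi\big(\sigma,\ q_i(\xi)+\varepsilon\chi(\xi)\xi\big)\quad\text{on }D_i,\qquad g_\varepsilon=g\quad\text{elsewhere}.$$

Then

$$h(g_\varepsilon(\xi))-\varepsilon\xi=h(g(\xi))-\varepsilon(1-\chi(\xi))\xi .$$

Where $\chi\ne1$, the function $|h\circ g|$ is bounded away from zero. So for small $\varepsilon$ this expression vanishes in the closed unit disc exactly at the $\xi_i$.

Let $\psi\ge0$ be smooth and supported in the unit disc, with $\psi(0)>0$. Put $W(\xi)=|\xi|^{2d}+\psi(\xi)>0$ and

$$s_\varepsilon(x,y)=\varepsilon^{2d}\,W(x/\varepsilon)\,\big(2\langle g_\varepsilon(x/\varepsilon),y\rangle-|y|^2\big).$$

This payoff is smooth and strongly concave in $y$, and it equals $s$ when $|x|\ge\varepsilon$. By homogeneity,

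$$s_\varepsilon(x,y)-s(x,y)=\varepsilon^{2d}\,\Phi_\varepsilon(x/\varepsilon,y),$$

where each derivative of $\Phi_\varepsilon$ is bounded on $\mathbb R^2\times Y$ independently of $\varepsilon$. Hence $s_\varepsilon\to s$ in $C^{2d-1}$.

The best reply to $x$ is now $g_\varepsilon(x/\varepsilon)$, so the equilibria are given by $x=h(g_\varepsilon(x/\varepsilon))$. For small $\varepsilon$, those with $|x|\ge\varepsilon$ form $E(\mathcal G)\setminus K$. The others are the $\ell$ points $(\varepsilon\xi_i,\Psi(\sigma,\varepsilon\xi_i))$, which tend to $(0,\sigma)\in K$. Take $s^\nu=s_{\varepsilon_\nu}$ with $\varepsilon_\nu\searrow0$. $\square$

**4.3 Corollary** (stability criterion). *For $\mathcal G(h,P)$, the following are equivalent:*

*(a) $K$ is stable under weak convergence;*

*(b) $K$ is stable under uniform convergence;*

*(c) $K$ is stable under $C^{2d-1}$ convergence of the payoffs on the fixed strategy sets;*

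*(d) $\omega$ is not contractible in $Y\setminus\Sigma$.*

**Proof.** Clearly (a) implies (b), and (b) implies (c). Theorem 4.2 with $\ell=0$ shows that (c) implies (d). Theorem 4.1(a) shows that (d) implies (a). $\square$

## 5 Polynomial games

We now show that polynomial games realize every knot type, together with a large supply of loops.

**5.1 Proposition** (realization). *Let $m\ge3$, and let $\Sigma_0\subset\operatorname{int}Y$ be a smooth, closed, connected, oriented submanifold of codimension two. Let $a_1,\dots,a_q$ belong to the commutator subgroup of $\pi_1(Y\setminus\Sigma_0)$. Then there exist:*

- *a polynomial map $h$ with rational coefficients that satisfies* (H)*;*
- *an ambient isotopy carrying $\Sigma_0$ to $\Sigma$, which we use to identify the two fundamental groups;*
- *a point $z^*=(x^*,y^*)$ with $x^*\ne0$;*
- *an algorithm that takes a word $w$ in the $a_i^{\pm1}$ and an integer $d_0$, and returns a map $P$ with rational coefficients that satisfies* (P) *with $d\ge d_0$.*

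*For every such input, $\omega$ represents $w^2$, the component $K$ has index zero, and*

$$E(\mathcal G(h,P))=K\cup\{z^*\}.$$

**Proof.** *Step 1: a smooth equation.* The normal bundle of $\Sigma_0$ is a complex line bundle. Its pull-back to a tubular neighborhood has a tautological section, which vanishes transversally along $\Sigma_0$ and nowhere else. Using this section as a trivialization off $\Sigma_0$, extend both the bundle and the section to $\mathbb R^m$. Every bundle over $\mathbb R^m$ is trivial. We thus obtain a smooth map $h_0:\mathbb R^m\to\mathbb C$ with regular zero set $\Sigma_0$.

Represent the $a_i$ by polygonal loops in $(\operatorname{int}Y)\setminus\Sigma_0$, with rational vertices and a common base point $y^*$. Since $m\ge3$, we may assume that they form an embedded wedge of circles $V$.

The winding number of $h_0$ is a homomorphism to $\mathbb Z$, so it vanishes on the $a_i$. Hence $h_0=e^\varphi$ for a smooth function $\varphi$ defined near $V$. Multiply $h_0$ by $e^{-\chi\varphi}$, where $\chi$ is a cut-off function supported in the domain of $\varphi$ and equal to $1$ near $V$. We may then assume that $h_0=1$ on the closed $\eta$-neighborhood $U\subset\operatorname{int}Y$ of $V$, for some rational $\eta>0$.

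*Step 2: a polynomial equation.* Approximate $h_0$ in $C^1(Y)$ by a polynomial map $h_1$ with rational coefficients and $h_1(y^*)=1$. If the approximation is close enough, then $|\arg h_1|<\pi/4$ on $U$. Moreover, all the maps $(1-\lambda)h_0+\lambda h_1$ with $\lambda\in[0,1]$ have $0$ as a regular value on $Y$ and no zeros on $U\cup\partial Y$.

Their zero sets form an isotopy, which extends to an isotopy of $Y$ that fixes $U\cup\partial Y$. Put $h=ch_1$, where $c>0$ is rational and small enough that $|h|<1$ on $Y$. Let $x^*=h(y^*)=(c,0)$, and let $L$ be a positive integer bounding $|\nabla\arg h|$ on $U$. None of these data depends on $w$.

*Step 3: the loop.* Given $w$, construct a $\pi$-periodic piecewise linear map $\gamma:\mathbb R\to V$. It equals $y^*$ on $[-\pi/3,\pi/3]$ and spells $w$ on $[\pi/3,2\pi/3]$, with equally spaced breakpoints.

Search the $\pi$-periodic trigonometric polynomials with rational coefficients for one, $\omega$, that satisfies

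$$\omega(0)=y^*,\qquad \max_\theta|\omega(\theta)-\gamma(\theta)|<\eta,\qquad \max_{|\theta|\le\pi/4}|\omega'(\theta)|<1/L .$$

Such an $\omega$ exists. Indeed, the Fejér means of $\gamma$ converge uniformly to $\gamma$. Their derivatives are the Fejér means of the bounded function $\gamma'$, and so converge uniformly to $0$ on $[-\pi/4,\pi/4]$. It remains to round the coefficients and correct the constant term. The two maxima are computable real numbers, so testing all candidates in parallel terminates.

For $x=|x|e^{i\theta}$ we have $e^{2ik\theta}=x^{2k}/|x|^{2k}$. Therefore $\omega(\theta)=P(x)/|x|^{2d}$, where $P$ is homogeneous of degree $2d$ with rational coefficients, and $d$ may be taken as large as desired. The loop $\omega$ is homotopic to $\gamma$ inside $U$. As $\theta$ runs through $[0,2\pi]$, it represents $w^2$.

*Step 4: the equilibria.* The function $\alpha=\arg(h\circ\omega)$ takes values in $(-\pi/4,\pi/4)$. So $K$ has index zero, by Proposition 2.1.

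An equilibrium with $x=|x|e^{i\theta}\ne0$ satisfies $\theta=\alpha(\theta)$ modulo $2\pi$, so we may take $|\theta|<\pi/4$. On that interval $|\alpha'|<1$, and $\alpha(0)=0$. Hence $\theta=0$, which gives exactly the equilibrium $z^*$. $\square$

**5.2 Example** (stability detects knotting). *Every knot type in $\mathbb R^3$ occurs as $\Sigma$ in a polynomial game on $[-1,1]^2\times[-1,1]^3$ in which $K$ has index zero, and $K$ is stable if and only if the knot is nontrivial.*

**Detail.** Take $w=a_1$ to be the longitude. It is trivial for the unknot. For every other knot it has infinite order, because the group of the boundary torus injects [16, §4B]. Apply Corollary 4.3. $\square$

**5.3 Example** (many equilibria from index zero). *For each $k\ge1$ there is a polynomial game whose equilibrium set consists of a point and a trefoil knot $K$ of index zero, with the following property. Every weakly convergent sequence of strictly concave games eventually has more than $2k$ equilibria near $K$.*

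**Detail.** The trefoil group is $\langle t,t'\mid tt't=t'tt'\rangle$, where $t$ is a meridian and $(tt')^3$ is central. Take $a_1=(tt')^3t^{-6}$ and $w=a_1^k$. Then $\omega$ represents $(tt')^{6k}t^{-12k}$. We bound its length by the displacement argument that goes back to Milnor [12].

Let $t$ and $t'$ act on the projective line $\mathbb R/\mathbb Z$ by the conjugate parabolic matrices

$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\-1&1\end{pmatrix}.$$

Lift each to the homeomorphism of $\mathbb R$ that has fixed points. The relation $(tt')t(tt')^{-1}=t'$ persists, since both sides are lifts of $t'$ with fixed points.

The two lifts move points in the same direction and have no common fixed point. The matrix of $(tt')^3$ is $-I$, so its lift is a translation by a nonzero integer. Hence the class of $\omega$ moves a fixed point of $t$ by at least $2k$.

On the other hand, a conjugate of a power of $t$ has a fixed point and commutes with integer translations. It therefore moves every point by less than $1$. Thus $\ell(\omega)>2k$, and Theorem 4.1(b) applies. $\square$

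This example contrasts with [5, 13], where a component of index zero can be removed altogether.

## 6 Undecidability

We rely on three published results.

**(F1)** There are a finitely presented group $\Gamma$ and an algorithm that assigns to each Turing machine $M$ a word $u_M$ in its generators, such that $u_M=1$ in $\Gamma$ if and only if $M$ halts on the empty input. This is the Novikov-Boone construction applied to a universal machine [17, Chapter 12].

**(F2)** Every finitely presented group embeds in a finitely presented perfect group [4, Proposition 3.1]. Every finitely presented group also embeds in the fundamental group of the complement of a knotted $3$-sphere in $S^5$ [4, Theorem 3.3].

**(F3)** Every such knot group is the fundamental group of the complement of a closed, connected, orientable surface in $S^4$ (Simon [18]; see [4, §2]). The surface is piecewise linear and locally flat, so it can be taken smooth.

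**6.1 Theorem** (stability encodes the halting problem). *Let $X=[-1,1]^2$ and $Y=[-1,1]^4$, and fix an integer $k\ge0$. There are a compact connected smooth surface $K\subset X\times Y$, a point $z^*\notin K$, and an algorithm that assigns to each Turing machine $M$ a concave game $\mathcal G_M$ on $X\times Y$ with rational polynomial payoffs, such that the following hold.*

*(a) For every $M$, we have $E(\mathcal G_M)=K\cup\{z^*\}$, and $K$ has index zero. The payoff of the first player does not depend on $M$.*

*(b) If $M$ halts, then $\mathcal G_M$ is a $C^k$ limit of smooth concave games on $X\times Y$ whose only equilibrium is $z^*$.*

*(c) If $M$ does not halt, then every sequence of concave games converging weakly to $\mathcal G_M$ has equilibria that approach $K$.*

**Proof.** Let $\Gamma'=\Gamma*\langle b\rangle$ be the free product of $\Gamma$ with an infinite cyclic group, and put

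$$w_M=u_M\,b\,u_M^{-1}\,b^{-1}.$$

If $u_M=1$, then $w_M=1$. Otherwise $w_M$ is cyclically reduced of length four in the free product, so it has infinite order. By (F1), $w_M^2=1$ if and only if $M$ halts.

By (F2) and (F3), $\Gamma'$ embeds in a perfect subgroup of $\pi_1(S^4\setminus\Sigma_0)$, for some smooth, closed, connected, orientable surface $\Sigma_0$. In particular, $\Gamma'$ lies in the commutator subgroup. Deleting a point of $S^4\setminus\Sigma_0$ does not change the fundamental group. After rescaling, we may therefore assume that $\Sigma_0\subset\operatorname{int}Y$.

Apply Proposition 5.1 with the generators of $\Gamma'$ as the $a_i$. Let $P_M$ be the output for $w=w_M$ and $d_0=k+1$, and put $\mathcal G_M=\mathcal G(h,P_M)$. This gives (a).

The loop of $\mathcal G_M$ represents $w_M^2$, so its length is zero exactly when $M$ halts. Theorem 4.2 now gives (b), and Theorem 4.1(a) gives (c). $\square$

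**6.2 Corollary** (undecidable questions). *For concave games on $[-1,1]^2\times[-1,1]^4$ with rational polynomial payoffs and equilibrium set $K\cup\{z^*\}$, no algorithm answers any one of the following questions.*

*(a) Is $K$ stable? Here the convergence may be uniform, continuous, multi-hypo, lopsided in the sense of [10, Definition 7.3], or $C^k$ for a fixed finite $k$. The strategy sets of the approximating games lie in $\mathbb R^2$ and $\mathbb R^4$.*

*(b) Is the game a uniform limit of concave games with a unique equilibrium?*

*(c) Is every equilibrium payoff vector a limit of equilibrium payoff vectors along every uniformly convergent sequence of concave games?*

*Moreover, the games in which $K$ is stable cannot be enumerated by an algorithm.*

**Proof.** Each convergence in (a) implies weak convergence and is implied by $C^k$ convergence for a suitable finite $k$. So $K$ is stable in $\mathcal G_M$ exactly when $M$ does not halt. This proves (a). It also proves the last assertion, because the machines that do not halt cannot be enumerated.

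The indices of the components add up to one, so $z^*$ has index one. It is therefore stable under uniform convergence [11]. If $M$ does not halt, all uniformly close concave games have one equilibrium near $K$ and another near $z^*$. If $M$ halts, Theorem 6.1(b) applies. This proves (b).

Finally, the payoff vector is $(0,0)$ on $K$, whereas $r(z^*)=|x^*|^2>0$. The same dichotomy then proves (c). $\square$

In particular, no sound and algorithmically checkable system of certificates covers all the stable cases. For this class of games, every list of verifiable sufficient conditions is incomplete.

**6.3 Remark** (players with one variable). The proofs use only three properties of $R^\nu$: it is continuous, it is convex in $u$, and it vanishes at $u=x$. These properties survive when $x_1$ and $x_2$ are controlled by separate players, with limit payoffs $2h_i(y)x_i-x_i^2$, and $R^\nu$ is the sum of their Nikaido-Isoda terms. So Theorem 6.1 also holds for three players with $1$, $1$ and $4$ variables.

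One can further split the last player into four, with payoffs $2P_j(x)y_j-|x|^{2d}y_j^2$. The approximations must then keep each of these four payoffs independent of the other three players' variables. Under that restriction the four act as one player who maximizes the sum, and the payoffs $s_\varepsilon$ of Theorem 4.2 have this separable form. Theorem 6.1 then holds for six players with one variable each.

**6.4 Remark** (scope of the result). The component $K$ is a surface, and we do not claim undecidability for isolated equilibrium points.

The argument also needs the strategy of the first player to remain two-dimensional along the sequence. This is automatic when the strategy sets are fixed, as in [7]. It would fail if both strategy sets were placed in a common space $\mathbb R^4$ and the first were allowed to thicken. We make no claim about that situation, in which [5, 6] suggest that the index takes over.

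We do not know whether stability is decidable when both players have two variables.
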